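# Nonlinear reduced models can be arbitrarily smaller than linear ones for linear systems with bounded inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Regazzoni, Dedè and Quarteroni measure the distance between two dynamical models by the largest output discrepancy over a finite time interval and over all amplitude-bounded inputs. We ask whether, in this norm, nonlinear reduced dynamics is of any use when the high-fidelity model is linear. We construct a sequence of single-input single-output, linear time-invariant systems of unit norm, each approximated by an Artificial Neural Network (ANN) model with $n$ states within $Cn^{-1/8}$, for an absolute constant $C$. Along the same sequence, the best error of models of any fixed order with linear dynamics tends to 1, which is the error of the zero model. This remains true if time-dependent coefficients and nonlinear input and output maps are allowed. As a consequence, there are linear systems for which the best nonlinear error decays algebraically, while the best linear error decays arbitrarily slowly. The results concern the number of states, and give no bound on the number of neurons or on the weights.

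**Keywords:** Model order reduction; Artificial neural networks; Linear systems; Nonlinear approximation; Hysteresis

## 1. Introduction

Model Order Reduction (MOR) replaces a high-fidelity (HF) dynamical model by one with few state variables. In this paper the HF model is linear and time-invariant, with scalar input and output:

$$
y(t)=\int_0^t h(t-s)\,u(s)\,ds,\qquad t\in[0,1]. \tag{1}
$$

The system $\dot{\mathbf X}=A\mathbf X+\mathbf b u$, $\mathbf X(0)=\mathbf 0$, $y=\mathbf c\cdot\mathbf X$ corresponds to $h(t)=\mathbf c\cdot e^{At}\mathbf b$. Regazzoni, Dedè and Quarteroni [1] learn reduced models of the form

$$
\dot{\mathbf x}=\mathbf f(\mathbf x,u),\qquad \mathbf x(0)=\mathbf x_0\in\mathbb R^n,\qquad \tilde y=g(\mathbf x), \tag{2}
$$

where $\mathbf f$ and $g$ are ANNs. They use this nonlinear ansatz even for the linear wave equation, and observe that the test error decreases faster than the tail of the singular values of the snapshots. That experiment involves sampled inputs, whereas their approximation theory uses a worst-case norm. This suggests a question: *in the worst-case norm, can a nonlinear model reduce a linear system substantially better than every linear model?*

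### 1.1. Linear and nonlinear MOR

Classical methods reduce (1) to another linear system ([2]). Their error is studied through the Hankel singular values, which are Kolmogorov widths ([3]) and also yield bounds for amplitude-bounded inputs ([4]).

The standard examples in favor of nonlinear MOR are curved families of solutions, such as traveling fronts ([5,6]). That mechanism is absent here, because the reachable set is convex. Convex sets can nevertheless have continuous nonlinear encodings, in the sense of [7], that are much shorter than linear ones. The Euclidean ball, with errors measured in the maximum norm, is an example ([8]). Such an encoding does not give a reduced model, however. The state of (2) must be updated without access to the past input, and errors can accumulate at every update. In feedback design, it is known that nonlinear controllers can outperform linear ones against bounded disturbances ([9]).

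### 1.2. Memory of online computations

For the exact online evaluation of a convolution, continuous nonlinear updates do not reduce the order of magnitude of the memory ([10]). Turnstile streaming algorithms that accept arbitrarily long streams can be replaced by linear sketches ([11]). The closest separation known to us is due to Kallaugher and Price [12]. For bounded or short streams, they exhibit combinatorial problems on which linear sketches need exponentially more bits than general randomized algorithms. We are not aware of a corresponding result for the reduction of linear dynamical systems.

### 1.3. Original contributions and outline

We show that, at fixed accuracy, the order needed by linear models is not bounded by any function of the order needed by nonlinear ones.

The construction uses four known ideas: the Rudin–Shapiro sequence ([13]), the counters of Misra and Gries ([14]), the Preisach memory of hysteresis ([15]), and the search for heavy nodes in a hierarchy ([16]), here combined with leaf erasure ([17]). The main new step is a continuous recursion that follows arbitrarily many correlations of a bounded signal, with a number of real variables depending only on the tolerance.

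In Sec. 2 we define the models and state the results. In Sec. 3 we prove the lower bounds, and in Sec. 4 we build the nonlinear reduced models. Limitations and open questions are discussed in Sec. 5.

## 2. The model reduction problem

### 2.1. Classes of reduced models

Following [1], for a causal map $\varphi$ defined on $\mathcal U=\mathcal C^0([0,1];[-1,1])$ we set

$$
\|\varphi\|=\sup_{u\in\mathcal U}\ \sup_{t\in[0,1]}|(\varphi u)(t)|.
$$

For (1), this norm equals $\|h\|_{L^1(0,1)}$.

Let $E_n(\varphi)$ be the distance from $\varphi$ to the models (2), where $\mathbf f$ and $g$ are continuous and $\mathbf f$ is Lipschitz in $\mathbf x$, uniformly in $u$. By [1, Proposition 4], models with $n$ states whose $\mathbf f$ and $g$ are tanh networks are dense in this class. Hence $E_n$ is also the best error of ANN models with $n$ states.

We denote by $E_n^{\rm lin}(\varphi)$ and $E_n^{\rm bil}(\varphi)$ the distances to the models of order $n$ of the respective forms

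$$
\dot{\mathbf x}=A(t)\mathbf x+\mathbf b(t,u),\qquad \tilde y=g(t,\mathbf x), \tag{3}
$$

$$
\dot{\mathbf x}=A(t,u)\mathbf x+\mathbf b(t,u),\qquad \tilde y=\mathbf c(t)\cdot\mathbf x+d(t). \tag{4}
$$

All the functions involved are continuous, and the initial state is arbitrary. Class (3) contains every Petrov–Galerkin reduction of a linear system, even when followed by a nonlinear decoder. Class (4) contains the bilinear models.

### 2.2. The HF models

Let $L=2^{D+1}$, with $D\ge1$. If $q_0,\dots,q_D$ are the binary digits of $q\bmod L$, starting from the least significant one, the periodic Rudin–Shapiro sequence is

$$
\rho(q)=(-1)^{q_0q_1+q_1q_2+\dots+q_{D-1}q_D}.
$$

We denote by $\varphi_L$ the model (1) with kernel

$$
h_L(t)=\rho(\lfloor L^2t\rfloor).
$$

Thus $h_L$ repeats $L$ times a word of $L$ signs, and $\|\varphi_L\|=1$.

For even $\sigma\in\mathbb Z/L$ we put $\chi_\sigma(j)=\rho(\sigma-j)$. On $\mathbb R^L$ we use the inner product $\langle a,b\rangle=L^{-1}\sum_j a(j)b(j)$. A sequence of signs is a *square wave of level $i$* if $\mathbb Z/L$ can be partitioned into cyclic intervals of length $2^{i+1}$, on each of which the sequence takes one value on the first half and the opposite value on the second half.

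**Proposition 1.** *If $\sigma'-\sigma$ is an odd multiple of $2^{i+1}$, with $0\le i<D$, then $\chi_\sigma\chi_{\sigma'}$ is a square wave of level $i$. Its intervals are those on which the digits of $\sigma-j$ of index greater than $i$ are constant. In particular, the $L/2$ vectors $\chi_\sigma$ are orthonormal.*

**Proof.** Put $q=\sigma-j$ and $q'=\sigma'-j$. Their digits agree up to index $i$ and differ at index $i+1$. The higher digits of $q'$ depend only on $q_{i+1},\dots,q_D$. Therefore

$$
\rho(q)\rho(q')=(-1)^{q_i}\times\big(\text{a sign depending only on }q_{i+1},\dots,q_D\big). \tag{5}
$$

All the assertions follow. $\square$

### 2.3. Main results

Throughout, $C$ and the constants implicit in $O(\cdot)$ are absolute.

**Theorem 1.** *For every $n\ge1$:*

*(i) $E_n(\varphi_L)\le Cn^{-1/8}$ for every $L$;*

*(ii) $\lim_{L\to\infty}E_n^{\rm lin}(\varphi_L)=1$ and $\liminf_{L\to\infty}E_n^{\rm bil}(\varphi_L)\ge 1/2$;*

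*(iii) $\liminf_{L\to\infty}E_n(\varphi_L)\ge(3n+3)^{-1/2}$.*

**Corollary 1.** *For every $\varepsilon\in(0,1)$ and every $r\ge1$, there is a finite-dimensional, exponentially stable system (1) with $\|\varphi\|=1$ such that*

$$
E_r^{\rm lin}(\varphi)\ge1-\varepsilon,\qquad E_n(\varphi)\le\varepsilon\quad\text{for } n\ge C\varepsilon^{-8}.
$$

**Proof.** Both errors are 1-Lipschitz functions of $\varphi$, and the span of $e^{-t},e^{-2t},\dots$ is dense in $L^1(0,1)$. Take $L$ large and approximate $h_L$ by an element of this span with unit norm. $\square$

**Corollary 2.** *For every sequence $\eta_n\to0$, there is a system (1) with bounded kernel such that $E_n(\varphi)\le Cn^{-1/8}$ for all $n$, while $E_n^{\rm lin}(\varphi)\ge\eta_n$ for all large $n$.*

**Proof.** We take $\varphi=\sum_{i\ge1}4^{-i}\varphi_{L_i}$. Assign $\lfloor2^{-i}n\rfloor$ states to the $i$-th term, and drop the term if this number is zero. Theorem 1(i) gives

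$$
E_n(\varphi)\le C\sum_i4^{-i}(2^{-i}n)^{-1/8}=O(n^{-1/8}).
$$

Choose $n_1<n_2<\cdots$ so that $\eta_n\le4^{-i-1}$ for $n\ge n_i$. Once $L_1,\dots,L_{i-1}$ are fixed, approximate the sum of the first $i-1$ terms within $4^{-i}/6$ by a linear system, of order $r_i$ say. Then choose $L_i$ with $E^{\rm lin}_{n_{i+1}+r_i}(\varphi_{L_i})\ge3/4$. The later terms have total norm at most $4^{-i}/3$. Hence, for $n_i\le n\le n_{i+1}$,

$$
E_n^{\rm lin}(\varphi)\ge4^{-i}\left(\tfrac34-\tfrac16-\tfrac13\right)\ge\eta_n.\qquad\square
$$

## 3. Lower bounds

Put $t_0=1-1/L$ and, for even $\sigma\in[0,L)$,

$$
t_\sigma=t_0+\sigma/L^2,\qquad k_\sigma(t)=h_L(t_\sigma-t)\quad\text{for }0<t<t_0.
$$

The functions $k_\sigma$ take the values $\pm1$ and are orthogonal, by Proposition 1. All inputs in this section vanish after $t_0$, so that $y(t_\sigma)=\int k_\sigma u$, with integrals taken over $(0,t_0)$.

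We consider a reduced model of order $n$ with error $\delta\le1$, since larger errors need no discussion. By smoothing the jumps and using Gronwall's lemma, the error bound extends to piecewise constant inputs.

### 3.1. Models with linear or bilinear dynamics

**Proof of Theorem 1(ii).** Consider first (3). For $u=\pm1$ we can write $\mathbf b(t,u)=\mathbf b_0(t)+u\,\mathbf b_1(t)$. For inputs with these values, the variation of constants formula gives $\mathbf x(t_0)=\mathbf x^*+\int\mathbf v u$, with $\mathbf x^*$ and $\mathbf v$ independent of $u$. Let $V\subset L^1(0,t_0)$ be the span of the $n$ components of $\mathbf v$.

Suppose that $|w|\le1$ and that $w$ annihilates $V$. Choose piecewise constant inputs $u_j$, with values $\pm1$, converging weakly-$*$ to $w$. The states at $t_0$ produced by $u_j$ and by $-u_j$ both tend to $\mathbf x^*$. The two reduced outputs at $t_\sigma$ therefore have the same limit, while the HF outputs tend to $\pm\int k_\sigma w$. Thus $|\int k_\sigma w|\le\delta$. By the Hahn–Banach theorem, there are $v_\sigma\in V$ with $\|k_\sigma-v_\sigma\|_1\le\delta$, and so $\|v_\sigma\|_1\le2$.

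For $\eta>0$, the ball of radius 2 in $V$ is covered by at most $(1+4/\eta)^n$ balls of radius $\eta$. Hence a single function $v$ satisfies $\|k_\sigma-v\|_1\le\delta+\eta$ for at least $J=\frac L2(1+4/\eta)^{-n}$ indices. Clipping $v$ to $[-1,1]$ preserves these inequalities and gives $\|k_\sigma-v\|_1=t_0-\int k_\sigma v$. By Bessel's inequality, one of these indices has $\int k_\sigma v\le J^{-1/2}$. Therefore

$$
\delta\ge t_0-\eta-J^{-1/2}.
$$

Let $L\to\infty$ and then $\eta\to0$. Since the zero model has error 1, the first claim follows.

For (4), apply the inputs $\pm k_{\sigma'}$ and take half the difference of the two output vectors $(\tilde y(t_\sigma))_\sigma$. This vector is a fixed linear function of the difference of the states at $t_0$. In the maximum norm, it lies within $\delta$ of $t_0$ times the coordinate vector of index $\sigma'$. We obtain $L/2$ points, at mutual distance at least $t_0-2\delta$, in a ball of radius 2 and dimension at most $n$. By the same covering bound, $t_0-2\delta\le2\eta$ for large $L$. $\square$

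### 3.2. Models with nonlinear dynamics

**Proof of Theorem 1(iii).** We use the antipodal argument of [7]. Let $D>n$ and $\sigma_i=2^{i+1}$ for $0\le i\le n$. By (5), the products $k_0k_{\sigma_i}$ are independent uniform signs. For a unit vector $\theta\in\mathbb R^{n+1}$, Khintchine's inequality shows that $f_\theta=\sum_i\theta_ik_{\sigma_i}$ has $\|f_\theta\|_1\ge t_0/\sqrt3$.

Let $u_\theta$ be $Rf_\theta$ clipped to $[-1,1]$, where $R>0$. By the Borsuk–Ulam theorem, some pair $\pm u_\theta$ produces the same state at $t_0$. For this pair,

$$
\delta\ge\max_i\Big|\int k_{\sigma_i}u_\theta\Big|\ge\frac{\int f_\theta u_\theta}{\sqrt{n+1}}\ge\frac{t_0/\sqrt3-1/R}{\sqrt{n+1}}.
$$

Let $R\to\infty$ and then $L\to\infty$. $\square$

## 4. Nonlinear reduction strategy

Fix an integer $m\ge2$ and put $\varepsilon=1/m$. We build a model with $O(m^8)$ states and error $O(\varepsilon)$. The output of $\varphi_L$ is essentially a sum, over the periods, of correlations of the input with one of the $\chi_\sigma$. Few correlations can be large in one period. The difficulty is to find them without computing the others.

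### 4.1. From recursions to systems of ODEs

Given data $a(0),\dots,a(M-1)\in[-1,1]$, a *recursion of size $k$* is a sequence of states $s_0,\dots,s_M\in\mathbb R^P$ such that:

- (R1) $s_j$ is a continuous function of $a(0),\dots,a(j-1)$;
- (R2) $s_{j+1}$ is determined by $j$, $s_j$ and $a(j)$;
- (R3) $s_j$ has at most $k$ nonzero entries.

The dimension $P$ is unrestricted.

**Proposition 2.** *Let $\Delta=1/M$, and let $a(j)$ be the mean of $u$ on $[j\Delta,(j+1)\Delta]$. Suppose that a recursion of size $k$ and continuous functions $\gamma_j$ satisfy*

$$
|\gamma_j(s_j)-(\varphi u)(t)|\le\delta
$$

*for all $u\in\mathcal U$, $0\le j<M$ and $t\in[j\Delta,(j+2)\Delta]\cap[0,1]$. Then $E_{4k+4}(\varphi)\le\delta$.*

**Proof.** A $2k\times P$ Vandermonde matrix $W$ with distinct nodes is injective on vectors with at most $k$ nonzero entries. Put $v(t)=\int_0^tu$ and $\xi_j=(Ws_j,v(j\Delta))\in\mathbb R^{2k+1}$. There are then maps $F_j$ and $G_j$ such that

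$$
\xi_j=F_j(\xi_{j-1},v(j\Delta)),\qquad \gamma_j(s_j)=G_j(\xi_j).
$$

They are continuous on their compact domains, because a continuous map from the cube of data onto its image is a quotient map. We extend them to bounded continuous maps on the whole space.

Let $0<\tau<\Delta/2$. Choose a smooth function $\phi\ge0$, supported in $[0,\tau]$, with integral $1/\tau$. Let $\widetilde F_j$ be the mollification of $F_j$ at scale $\tau$. Consider the $4k+4$ equations

$$
\dot\theta=1,\qquad\dot v=u,\qquad
\dot\zeta_p=\sum_{\substack{1\le j<M\\ j\equiv p\ (\mathrm{mod}\ 2)}}\phi(\theta-j\Delta)\big(\widetilde F_j(\zeta_{1-p},v)-\zeta_p\big)\quad(p=0,1),
$$

starting from $\theta=v=0$ and $\zeta_0=\zeta_1=\xi_0$. All trajectories stay in a ball independent of $\tau$ and $u$. A cutoff outside this ball makes the right-hand side globally Lipschitz.

During $[j\Delta,j\Delta+\tau]$, the variable $\zeta_{(j-1)\bmod2}$ is frozen and $v$ changes by at most $\tau$. The final value of $\zeta_{j\bmod2}$ is an average of its old value, with weight $e^{-1/\tau}$, and of the values taken by $\widetilde F_j$. By induction on $j$, as $\tau\to0$ we have $\zeta_{j\bmod2}\to\xi_j$ on $[j\Delta+\tau,(j+2)\Delta]\cap[0,1]$, uniformly in $u$.

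Let the output start as $G_0(\zeta_0)$. During $[j\Delta+\tau,j\Delta+2\tau]$, let it pass linearly in $\theta$ from $G_{j-1}(\zeta_{(j-1)\bmod2})$ to $G_j(\zeta_{j\bmod2})$, and let it keep the latter expression until the next transition. This is a continuous function of the state, and its error is at most $\delta+o(1)$ as $\tau\to0$. $\square$

### 4.2. Sparse summation

We use the following form of the counters of [14]. For a vector $w$, let $\lambda$ be the $(k+1)$-th largest of the numbers $|w_i|$, or zero if there are at most $k$ entries. Define

$$
\mathcal M_k(w)_i=\operatorname{sign}(w_i)\,(|w_i|-\lambda)_+.
$$

This continuous map preserves nonnegativity and leaves at most $k$ nonzero entries. It changes each entry by at most $\lambda$, and lowers the $\ell^1$ norm by at least $(k+1)\lambda$. Therefore, if $z^0=0$ and $z^{j+1}=\mathcal M_k(z^j+w^j)$, with thresholds $\lambda_j$, then

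$$
\Big\|z^j-\sum_{q<j}w^q\Big\|_\infty\le\sum_q\lambda_q\le\frac1{k+1}\sum_q\|w^q\|_1. \tag{6}
$$

### 4.3. Detection of an unknown time scale

**Proposition 3.** *There is a recursion of size $O(m^4)$, acting on data $w\in[-1,1]^L$, whose final state continuously determines numbers $\alpha_0,\dots,\alpha_{D-1}\ge0$ such that:*

*(a) $\sum_i\alpha_i\le25m^3$;*

*(b) $\alpha_i\ge1$ whenever $|\langle w,\psi\rangle|\ge8\varepsilon$ for some square wave $\psi$ of level $i$.*

**Proof.** *Step 1: a memory of bounded size.* Put $K=12m^3$. We consider finite unions $S$ of bounded intervals of $(0,\infty)$, up to null sets, with the distance $|S\triangle S'|$. Let $\Sigma(S)$ be the sum of the positive boundary points of $S$.

For $v\ge0$, let $P_vS$ be obtained by adding to $S$ the leftmost part of its complement having measure $v$. For $v<0$, remove instead the leftmost part of $S$ having measure $\min(|v|,|S|)$. This is the update rule of a Preisach memory, and it is continuous in $(S,v)$.

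We have $P_vS=S\cup(0,x)$ or $P_vS=S\setminus(0,x)$, where we take $x$ minimal. The boundary points below $x$ disappear, and only $x$ can be created. If $x>0$, let $x'$ be the largest old boundary point below $x$, or zero if there is none. The whole of $(x',x)$ changes status, so $x-x'\le|v|$. Hence

$$
\Sigma(P_vS)\le\Sigma(S)+|v|. \tag{7}
$$

A set with at most $K+1$ positive boundary points can be written as

$$
\mathbb 1_S=\sum_{l=1}^{K+1}(-1)^{K+1-l}\,\mathbb 1_{(0,x_l)},\qquad 0=x_0\le x_1\le\dots\le x_{K+1}.
$$

Let $\lambda=\min_l(x_l-x_{l-1})$, and define $QS$ by moving each $x_l$ to $x_l-l\lambda$. The result has at most $K$ positive boundary points. If the representation of $S$ is not unique, then $\lambda=0$. Thus $Q$ is well defined. On subsets of a fixed bounded interval it is continuous, by compactness of the set of tuples.

Put $\Lambda=(K+2)\lambda/2$, which we call the *leak* of the operation. Since $\sum_ll\lambda=(K+1)\Lambda$,

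$$
|QS\triangle S|\le(K+1)\Lambda\le\Sigma(S)-\Sigma(QS). \tag{8}
$$

Moreover, for every $y>0$, the operation changes $|S\cap(0,y)|$ by at most $\Lambda$. Indeed, along the motion $x_l-ls$, $0\le s\le\lambda$, the derivative of this measure has the form $\pm\sum_{l\le q}(-1)^ll$, whose modulus is at most $(K+2)/2$.

*Step 2: the recursion.* For each of the $2m+1\le3m$ values $b\in\varepsilon\mathbb Z\cap[-1,1]$, we start from $S_b=\emptyset$ and perform

$$
S_b\leftarrow QP_{w(j)-b}S_b,\qquad j=0,\dots,L-1.
$$

By (7) and (8), each set stays in $(0,2L)$ and has total leak at most $2L/(K+1)$. The symmetric differences produced by its operations $P$ and $Q$ have total measure at most $4L$. Summing over $b$, the total leak is at most $\varepsilon^2L/2$.

We store $S_b$ through its moments of orders $0,\dots,2K$. These determine it, because the difference of two such indicators has at most $2K$ sign changes.

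Put $\beta_i=\varepsilon2^i$ and consider the disjoint bands $B_i=(\beta_i,2\beta_i)$. Let $f_i$ be the total measure, within $B_i$, of the symmetric differences produced by all the operations on all the sets. The vector with entries $2f_i/(\varepsilon^2L)$ has $\ell^1$ norm at most $24m^3$. We accumulate it step by step with $\mathcal M_{24m^3}$. By (6), each entry is underestimated by at most 1.

Finally, we add 1 to the entries with $2^{i+1}>\varepsilon L$, of which there are at most $\log_2m$. The result is $\alpha$. Property (a) and the size bound follow.

*Step 3: proof of (b).* We may assume $2^{i+1}\le\varepsilon L$. At most one interval of $\psi$ wraps around the end of the data, and we discard it. Call another interval *active* if the means of $w$ on its two halves differ by more than $7\varepsilon$. The discarded interval and the inactive ones contribute at most $4.5\varepsilon$ to $|\langle w,\psi\rangle|$. There are therefore at least $3\varepsilon L/2^{i+1}$ active intervals.

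For an active interval, choose $b$ within $\varepsilon/2$ of the midpoint of the two means. The increments $v=w(j)-b$ sum to more than $3\beta_i$ on one half, and to less than $-3\beta_i$ on the other. Suppose that the leak of $S_b$ during this interval is at most $\beta_i$.

Unless $P_vS_b$ contains $(0,2\beta_i)$, the operation $P_v$ changes $|S_b\cap(0,2\beta_i)|$ by a signed amount at least $v$. If this happened at every step of the positive half, that measure would increase by more than $2\beta_i$, which is impossible. Hence $S_b$ contains $B_i$ at some moment. Similarly, unless $P_vS_b$ misses $(0,2\beta_i)$, the signed change is at most $v$. Hence $S_b$ misses $B_i$ at some moment of the negative half.

Each active interval thus contributes at least $\beta_i$ either to the total leak or to $f_i$. It follows that

$$
f_i\ge\tfrac32\varepsilon^2L-\tfrac12\varepsilon^2L=\varepsilon^2L,
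$$

and therefore $\alpha_i\ge2-1=1$. $\square$

### 4.4. Tracking the large correlations

We now split $L^2$ data into $L$ consecutive *rounds* $a^0,\dots,a^{L-1}\in[-1,1]^L$, and put $c_\sigma^r=\langle a^r,\chi_\sigma\rangle$.

**Proposition 4.** *If $L\ge m^6$, there is a recursion of size $O(m^7)$ whose state during round $r$ contains a vector $z^r$ such that*

$$
\Big|z_\sigma^r-\sum_{q<r}c_\sigma^q\Big|\le C\varepsilon L\qquad\text{for every even }\sigma.
$$

**Proof.** *Step 1: the tree of shifts.* A node $\nu$ of depth $|\nu|=i$, $0\le i\le D$, is a residue class of even shifts modulo $2^{i+1}$. The nodes form a binary tree whose leaves are the shifts. If the deepest common ancestor of two distinct leaves $\sigma,\sigma'$ has depth $i$, then $\chi_\sigma\chi_{\sigma'}$ is a square wave of level $i$.

For a node $\nu$ of depth $i$, choose $\sigma\in\nu$. Consider the cyclic intervals $I$, of length $2^i$, on which the digits of $\sigma-j$ of index at least $i$ are constant. Let $V_\nu$ be the span of the vectors $\chi_\sigma\mathbb 1_I$. By Proposition 1, this space does not depend on $\sigma$, and the spaces of the two children of $\nu$ are orthogonal subspaces of $V_\nu$.

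Let $e_\nu$ be the squared norm of the projection of the current round $a$ onto $V_\nu$:

$$
e_\nu=\frac1{2^iL}\sum_I\Big(\sum_{j\in I}a(j)\chi_\sigma(j)\Big)^2.
$$

An *antichain* is a set of nodes none of which is an ancestor of another. We have

$$
e_\nu\ge c_\sigma^2\quad\text{for }\sigma\in\nu,\qquad \sum_{\nu\in\mathcal A}e_\nu\le1\quad\text{for every antichain }\mathcal A. \tag{9}
$$

Three running sums suffice to compute $e_\nu$: one for the current interval, one for the interval that wraps around, and one for the squares already completed.

*Step 2: the explored subtree.* Give every edge length one. We maintain a closed connected subset $\mathcal T$ of the tree containing the root. Let $\ell(\sigma)$ be the length of the part of $\mathcal T$ on the path from the root to $\sigma$. Continuity of $\mathcal T$ refers to these coordinates. Put

$$
H_\nu=\max_{\sigma\in\nu}\big(\ell(\sigma)-|\nu|+1\big)_+,\qquad d_\nu=\operatorname{dist}(\nu,\mathcal T).
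$$

Except at the root, $H_\nu$ is the length of the longest descending path in $\mathcal T$ that starts at the parent of $\nu$ and heads towards $\nu$. We have $\nu\in\mathcal T$ exactly when $H_\nu\ge1$.

We will keep the following property:

$$
\text{every antichain of nodes with }H_\nu>0\text{ has at most }m^3\text{ elements.} \tag{10}
$$

Let $\omega(x)=\max\{0,\min\{x,1,3-x\}\}$. This function is positive exactly on $(0,3)$ and equals 1 on $[1,2]$.

The nodes with $H_\nu$ in $(0,1]$, $(1,2]$ or $(2,3]$ form three antichains, and the same holds for $d_\nu$. In particular, at most $3m^3$ nodes have $\omega(H_\nu)>0$. We store $\mathcal T$ through the numbers $\omega(H_\nu)$ and $H_\nu\omega(H_\nu)$. They determine its tips, which lie on the edges above the nodes with $0<H_\nu\le1$.

*Step 3: the recursion.* Between rounds, the state consists of $\mathcal T$, a nonnegative vector $p$ indexed by the nodes, and a vector $z$ indexed by the leaves. Initially $\mathcal T$ is the root and $p=z=0$. These objects are frozen during a round, while three computations take place.

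1. For each node $\mu$, fix a leaf $\sigma_\mu\in\mu$ and run Proposition 3 on the data $\omega(H_\mu)\,a\chi_{\sigma_\mu}$. Denote the result by $\alpha^\mu$. We store the difference between its state and the state produced by zero data.
2. For each node $\nu$, compute $\min(1,p_\nu)e_\nu$ by running the three sums on the data $\min(1,p_\nu)^{1/2}a$.
3. For each leaf $\sigma$, compute $\Gamma_\sigma c_\sigma$ by summing the data weighted by $\Gamma_\sigma\chi_\sigma/L$, where $\Gamma_\sigma=\min\{1,(2-d_\sigma)_+\}$.

If $\Gamma_\sigma>0$, the parent of $\sigma$ has $H>0$. By (10), there are at most $2m^3$ such leaves.

At the end of the round we perform four updates. All the weights refer to the frozen state.

- *Recording.* Set $z\leftarrow\mathcal M_{m^4}\big(z+(\Gamma_\sigma c_\sigma)_\sigma\big)$.
- *Selection.* For each $\mu$, add $\omega(H_\mu)$ to $p$ at every grandchild of $\mu$. For each $\mu$ and $i$, add $\omega(H_\mu)\alpha_i^\mu$ at every grandchild of the depth-$i$ ancestor of $\sigma_\mu$. Then apply $\mathcal M_{m^7}$ to $p$, and call its threshold $\lambda_r'$.
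- *Growth.* Simultaneously for all $\nu$, extend $\mathcal T$ towards $\nu$ by the length $\omega(d_\nu)\min(1,p_\nu)e_\nu\le d_\nu$, and take the union.
- *Erasure.* For the grown tree, let $\lambda_r$ be the maximum of $\min_{\nu\in\mathcal A}H_\nu$ over all antichains $\mathcal A$ with $m^3+1$ elements. Keep only the root and the points from which a descending path of length $\lambda_r$ starts in the tree.

Erasure replaces $H_\nu$ by $(H_\nu-\lambda_r)_+$ at every node other than the root. It therefore restores (10). Since $\ell(\sigma)$ is the sum of $\min(1,H_\nu)$ over the non-root nodes containing $\sigma$, erasure is continuous. So are the other operations.

The first computation uses $O(m^3)\cdot O(m^4)$ nonzero entries. The second one and $p$ use $O(m^7)$, and all the remaining quantities use $O(m^4)$. We thus have a recursion of size $O(m^7)$.

*Step 4: total losses.* In each round, selection adds to $p$ a total of at most $3m^3\cdot4(25m^3+1)\le312m^6$. By (6),

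$$
\sum_r\lambda_r'\le312\,\varepsilon L. \tag{11}
$$

By (9), growth increases the total length of $\mathcal T$ by at most 3 per round. Erasure decreases it by at least $(m^3+1)\lambda_r$. Indeed, the longest descending paths associated with a maximizing antichain have disjoint interiors, and each loses a final portion of length $\lambda_r$. Hence $\sum_r\lambda_r\le3\varepsilon^3L$.

Fix a leaf $\sigma$. Erasure lowers $\ell(\sigma)$ by at most $\lambda_r$, and $0\le\ell(\sigma)\le D\le\sqrt L\le\varepsilon^3L$. Consequently,

$$
\text{the total growth of }\ell(\sigma)\text{ is at most }4\varepsilon^3L,\text{ and its total variation is at most }7\varepsilon^3L. \tag{12}
$$

*Step 5: few large correlations are missed.* Call a round *missed* if $|c_\sigma|\ge8\varepsilon$ and $\ell(\sigma)<D-1$. In every other round, either $|c_\sigma|<8\varepsilon$ or $\Gamma_\sigma=1$. By (6), recording loses at most $2\varepsilon L$. It remains to show that only $O(\varepsilon L)$ rounds are missed.

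In a missed round, let $\kappa$ and $\nu$ be the nodes on the path to $\sigma$ at depths $\lfloor\ell(\sigma)\rfloor$ and $\lfloor\ell(\sigma)\rfloor+2$. Then $\omega(d_\nu)=1$.

We claim that selection adds at least 1 to $p_\nu$. Let $\mu$ be a deepest node of $\mathcal T$ among $\kappa$ and its descendants. Then $1\le H_\mu<2$, so $\omega(H_\mu)=1$. If $\mu=\kappa$, the claim is immediate. Otherwise, the child of $\kappa$ towards $\mu$ belongs to $\mathcal T$, while the child towards $\sigma$ does not. Thus $\kappa$ is the deepest common ancestor of $\sigma$ and $\sigma_\mu$. The square wave $\chi_\sigma\chi_{\sigma_\mu}$ has level $|\kappa|$, and its inner product with $a\chi_{\sigma_\mu}$ is $c_\sigma$. Proposition 3 gives $\alpha^\mu_{|\kappa|}\ge1$, which proves the claim.

If a missed round starts with $p_\nu\ge1$, growth increases $\ell(\sigma)$ by at least $e_\nu\ge64\varepsilon^2$. By (12), there are at most $\varepsilon L$ such rounds.

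To count the other missed rounds, divide all the rounds into consecutive windows. A new window begins whenever $\ell(\sigma)$ differs by at least 1 from its value at the beginning of the current one. By (12), there are at most $1+7\varepsilon^3L\le8\varepsilon^3L$ windows. Within a window, the node $\nu$ takes at most three values.

Suppose that $q\ge1$ missed rounds of a window have the same node $\nu$ and start with $p_\nu<1$. At the start of the last of them, the claim gives

$$
1>p_\nu\ge q-1-\sum_{r\text{ in the window}}\lambda_r'.
$$

Summing over nodes and windows, and using (11), the number of these rounds is at most

$$
48\varepsilon^3L+3\sum_r\lambda_r'=O(\varepsilon L).\qquad\square
$$

### 4.5. The reduced model

**Proof of Theorem 1(i).** Extend $u$ by zero to negative times and take $\Delta=\varepsilon/L^2$. Every grid time in $[0,1)$ has the form $t=(q+\vartheta)/L^2$, where $q$ is even and $\vartheta$ is one of the $2m$ elements of $\varepsilon\mathbb Z\cap[0,2)$. Let $a_\vartheta(j)$ be the mean of $u$ on $[(j+\vartheta-1)/L^2,(j+\vartheta)/L^2]$. Then

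$$
y(t)=\frac1{L^2}\sum_{j=-1}^{q}\chi_\sigma(j)\,a_\vartheta(j),\qquad\sigma=q\bmod L. \tag{13}
$$

Each $a_\vartheta(j)$ is an average of $m$ consecutive means over intervals of length $\Delta$. We keep the last $m$ of these means in the state.

If $L<m^6$, we store the running sums in (13) for all $\sigma$ and $\vartheta$. This computes $y$ at the grid times exactly, with size $O(mL)=O(m^7)$.

If $L\ge m^6$, we run Proposition 4 on each of the $2m$ sequences $(a_\vartheta(j))_{j\ge0}$, with total size $O(m^8)$. At time $t$ we output $z_\sigma^r/L$ from the copy of index $\vartheta$, where $r=\lfloor q/L\rfloor$. The rounds before $r$ account for all but at most $L$ terms of (13). The error is therefore at most $C\varepsilon+1/L=O(\varepsilon)$.

Since $h_L$ has fewer than $L^2$ jumps in $(0,1)$, every output $y$ is Lipschitz with constant at most $2L^2$. It thus varies by at most $4\varepsilon$ over two steps. Proposition 2 now gives $E_n(\varphi_L)\le C/m$ for some $n=O(m^8)$. Finally, $E_n(\varphi_L)$ is nonincreasing in $n$ and is at most 1. The stated bound follows. $\square$

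**Remark 1.** The output-inside-the-state models of [1], whose output is a state variable, achieve the same bound with one more state. It suffices to add the equation $\dot y=R\,(g(\mathbf x)-y)$, with $y(0)=g(\mathbf x_0)$ and $R$ large. Indeed, the functions $t\mapsto g(\mathbf x(t))$ are equicontinuous as $u$ ranges over $\mathcal U$.

## 5. Conclusions and perspectives

In the norm of [1], linearity of the HF model does not justify restricting the search to linear reduced models. For the systems $\varphi_L$, a nonlinear model with $O(\varepsilon^{-8})$ states has error $\varepsilon$, however large $L$ is. Linear models of any fixed order are asymptotically no better than the zero model. By Theorem 1(ii), the gain cannot be recovered with a clock, with nonlinear encoders and decoders around linear dynamics, or with bilinear dynamics and an affine output.

The result concerns the state dimension on a finite time interval. The HF systems are specially constructed, and we give no bound uniform in $L$ on the size or the Lipschitz constant of the ANNs. We do not claim that training finds these models, or that this mechanism explains the experiments of [1].

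Two questions remain open. Theorem 1 places the best uniform exponent for the family $\varphi_L$ between $1/8$ and $1/2$, and we do not know its value. We also do not know how large the separation can be when the Lipschitz constants of the reduced model are prescribed.
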